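# Sampling Multiple Nodes in Scale-Free Networks with Hidden Geometry: Exponentially Faster than Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generation of uniformly random nodes by a crawler that starts from one seed and learns only the neighbor lists of the nodes it queries. We consider random networks that have a degree exponent between 2 and 3 and a hidden geometry with regular volume growth. These include the Poisson versions of hyperbolic random graphs and of geometric inhomogeneous random graphs with Pareto weights. On every such model, the simple random walk needs $n^{\Omega(1)}$ queries to produce a sample.

We give a crawler that, with high probability over the network, outputs independent and exactly uniform nodes of the giant component at an expected cost of $(\log n)^{O(1)}$ queries each. It knows $n$ and the constants of the model, but sees neither coordinates nor the degrees of unqueried nodes. Under a balance condition that the standard models satisfy, $O(\log n)$ queries per sample suffice from a random seed, for any fixed error. For a standard smooth connection rule, we show that every crawler needs $\Omega(\log n)$ queries for its first sample.

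## 1 Introduction

A large social network can usually be read only one neighbor list at a time, and many of its statistics are estimated from random nodes obtained through this interface. The usual source of such nodes is a random walk, which pays the mixing time for every sample.

Ben-Eliezer, Eden, Oren and Fotakis [2] showed experimentally that a crawler can do up to twenty times better by first learning a core of high-degree nodes. Their cost bound depends on parameters of the learned decomposition, and they ask on which networks such savings are possible. We prove that the savings can be exponential on a broad class of models that combine heavy-tailed degrees, clustering and slow mixing.

**Problem formulation.** A crawler receives a seed in the largest component, called the *giant*. It may query any node whose identifier it has seen, and the answer is that node's set of neighbors $N(v)$. Identifiers are random and independent of the network. The goal is to output independent uniform nodes of the giant using few queries. This is the standard query model of [2, 7, 8].

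**The network model.** Fix $\beta\in(1,2)$, $\alpha>1$ and an integer $C_0\ge2$, and put $\gamma=\beta-1$. A *latent-space network* is specified by three ingredients, all of which may depend on $n$.

- **Geometry.** A measure space $X$ of volume $n$ carries a symmetric distance $\rho\le C_0n$, with $\rho(x,x)=0$ and $\rho(x,z)\le C_0\max\{\rho(x,y),\rho(y,z)\}$. For $1\le R\le n$, every ball $B(x,R)=\{y:\rho(x,y)\le R\}$ has volume between $R/C_0$ and $C_0R$.
- **Nodes.** Each node has a position $x\in X$ and a weight $w\in[1,n/C_0]$. The nodes form a Poisson process of intensity $f(w)\,dx\,dw$, where $f(w)$ is within a factor $C_0$ of $w^{-\beta-1}$.
- **Edges.** Nodes $u,v$ are joined independently, with a probability $p(u,v)$ determined by their positions and weights. We require
$$p(u,v)\le C_0\Big(\frac{w_uw_v}{\rho(u,v)}\Big)^{\alpha},\qquad\text{and}\qquad p(u,v)\ge\frac1{C_0}\ \text{ if }\ \rho(u,v)\le\frac{w_uw_v}{C_0}.$$

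The network is *balanced* if there is $\nu\in[1/C_0,C_0]$ such that, for all $x$ and all $ww'\le n$,
$$\int_Xp\big((x,w),(x',w')\big)\,dx'=\big(1\pm C_0(ww'/n)^{1/C_0}\big)\,\nu ww'.$$

A $d$-dimensional torus with $\rho=\|x-y\|_\infty^d$ gives geometric inhomogeneous random graphs [5]. They are balanced when $p$ is a fixed function of $\rho/(w_uw_v)$. Hyperbolic random graphs [12] with degree exponent in $(2,3)$ and temperature in $[0,1)$ are also balanced (Appendix A.3). Hierarchical communities are covered by letting $\rho(x,y)$ be the size of the smallest subtree that contains two distinct leaves of a complete binary tree. The cap on the weights is harmless, since without it the expected number of heavier nodes is $O(n^{-\gamma})$.

Our crawlers know $n,\beta,\alpha$ and $C_0$. They do not know $X$, $f$ or $p$. Constants $c,C>0$ may change from line to line, $a\asymp b$ means $a=\Theta(b)$, and "with high probability" means with probability $1-o(1)$.

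**Random walks and their limitations.** A walk produces a nearly uniform node with $\tilde O(t_{\rm mix}d_{\rm avg})$ queries [7], and this is essentially optimal in the worst case [8]. Geometry makes $t_{\rm mix}$ large, because few edges leave a large region. For example, the spectral gap of a threshold hyperbolic random graph is $n^{-\gamma}$ up to logarithmic factors [11]. Hubs have long edges, but a neighbor list does not say which of its entries are hubs.

### 1.1 Our Contribution

We address the following question.

> *On a natural model of slowly mixing social networks, can the number of queries per sample be exponentially smaller than the mixing time?*

**Exact samples at polylogarithmic cost.** On every latent-space network, with high probability and from every seed in the giant, $(\log n)^{O(1)}$ expected queries give an exactly uniform, independent sample (Theorem 3.4). The set-up also costs $(\log n)^{O(1)}$ queries. The main component is a Markov chain on edges that moves through common neighbors and has relaxation time $O(\log^2n)$.

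**Logarithmic cost on balanced networks.** On balanced networks, from a random seed and for any fixed error, both the set-up and each sample cost $O(\log n)$ queries (Theorem 3.5).

**Lower bounds.** The simple random walk needs $n^{\Omega(1)}$ queries on every latent-space network (Theorem 2.1). For one standard balanced model, every crawler needs $\Omega(\log n)$ queries (Theorem 2.2). On that model, one sample with fixed small error therefore costs $\Theta(\log n)$ queries.

### 1.2 Related Work

The closest work is [2]. We borrow its idea of recognizing valuable unqueried nodes by how often they appear in the lists of queried hubs. We are not aware of an earlier subpolynomial query bound for uniform sampling in hyperbolic or geometric inhomogeneous random graphs.

Local algorithms find early hubs of preferential attachment graphs in polylogarithmic time, using the degrees of neighbors [4, 10]. Routing algorithms for geometric models use the coordinates of neighbors [6, 9]. Neither kind of information is available to our crawler.

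Estimating hidden distances from common neighbors is an established idea [3, 16, 17]. Giving equal stationary mass to every level of a hierarchy goes back to Sinclair and Jerrum [18] and to simulated tempering [15]. Our last step represents a stationary measure by excursions, a classical device that also appears in edge sampling [19].

We use two external tools. The first is the theorem of Barnes and Feige [1]: on a connected graph with at least $M$ nodes, the simple random walk visits $M$ distinct nodes in expected time $O(M^3)$. The second is the Mecke formula [13], which computes an expected sum over tuples of Poisson points by adding the tuple to the process and integrating.

## 2 Lower Bounds

Both theorems are proved in Appendix A.2. In each, the seed is uniform in the giant, and the probability is over the network, the seed and the algorithm.

**Theorem 2.1.** *For every latent-space network there is $c>0$ such that, with high probability, the first $n^c$ steps of the simple random walk stay in $B(\mathrm{seed},n^{3/4})$ and visit at least $n^{c/4}$ distinct nodes. This ball contains an $o(1)$ fraction of the giant's nodes and of its total degree.*

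Thus the mixing time is polynomial, and so is the cost of any sampler that outputs a node of the walk.

**Theorem 2.2.** *Let $X$ be a torus of fixed dimension $d$, with $\rho=\|x-y\|_\infty^d$, $f(w)=\beta w^{-\beta-1}$ and*
$$p(u,v)=\frac1{1+(\rho(u,v)/w_uw_v)^\alpha}.$$
*There is $c>0$ such that every crawler making at most $c\log n$ queries outputs, with high probability, a node of $B(\mathrm{seed},\sqrt n)$. Its output is therefore at total variation distance $1-o(1)$ from uniform. This holds even if queries reveal the position and weight of the queried node.*

## 3 Algorithm

Consider two nodes of weight about $w$ at distance about $R$. Their common neighbors are mostly nodes of weight about $R/w$, spread over the surrounding region of volume about $R$. Intersecting two lists therefore selects nodes by weight and location without querying them.

Doing this twice returns to weight about $w$. With constant probability it also multiplies or divides the distance by a prescribed constant. A crawler can thus move between spatial scales at constant cost per scale, and there are only $O(\log n)$ scales.

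### 3.1 Algorithm Description

Fix $\theta\in(1/2,1/\beta)$ and put
$$\kappa=\frac{1-\beta\theta}4,\qquad H_R=R^{1-\beta\theta}=R^{4\kappa},\qquad M_R=R^{1-\beta(1-\theta)}\ge H_R.$$
A ball of volume $R$ contains about $H_R$ nodes of weight about $R^\theta$, and about $M_R$ nodes of weight about $R^{1-\theta}$.

The *scales* are the powers of $C_0$ that are at most $n/(2C_0^3)$. The largest is $R_{\rm top}$. Let $C_1$ be the constant of Lemma 3.2(a), and put $\Gamma=2C_0^4C_1^2$. The *layer* $L(y)$ is the set of nodes with degree in $[y,\Gamma y]$.

Write $\operatorname{codeg}(a,b)=|N(a)\cap N(b)|$. For queried nodes with $\deg a\ge\deg b$, the crawler computes the *measured distance*
$$\hat\rho(a,b)=\hat\rho(b,a)=\deg a\cdot\Big(\frac{\deg b}{\operatorname{codeg}(a,b)}\Big)^{1/\gamma}.$$
An *$R$-frame* is an ordered edge $(a,b)$ with $a,b\in L(R^\theta)$ and $R/\Gamma\le\hat\rho(a,b)\le\Gamma R$. By definition, its codegree is $\asymp M_R$.

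Both samplers use the next two procedures.

> **Jump$(a,b)$**
> 1. Draw $z,z'$ independently and uniformly from $N(a)\cap N(b)$, and query them.
> 2. Draw $a',b'$ independently and uniformly from $N(z)\cap N(z')$, query them, and return $(a',b')$.

> **Excursion$(u,y)$**, for $u\in L(y)$
> 1. Put $T=\lceil y^{40}\rceil$ and draw $s$ uniformly from $\{0,\dots,T-1\}$.
> 2. Run a simple random walk from $u$ for $s$ steps. Reject if it is in $L(y)$ at any positive time.
> 3. Return its endpoint $v$ with probability $1/\deg v$. Otherwise reject.

**The exact sampler.** Let $R_*$ be the least scale above $(\log n)^{A_0}$, for a large constant $A_0$, and put $y_*=R_*^\theta$. The *frame chain* has states $(R,F)$, where $R\ge R_*$ is a scale and $F$ is an $R$-frame. Such a state has mass $m_R=R/H_R^2$.

With probability $1/2$ the chain stays put. Otherwise it draws $R'$ uniformly from $\{R/C_0,R,C_0R\}$ and sets $F'=\mathrm{Jump}(F)$. If $(R',F')$ is a state, the chain moves there with probability
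$$\min\Big\{1,\ \frac{m_{R'}\operatorname{codeg}(F)^2}{m_R\operatorname{codeg}(F')^2}\Big\}.$$

In the set-up, the crawler walks from the seed to a node of $L(y_*)$. It queries all neighbors of that node to find an $R_*$-frame $F_*$. It then repeats the following procedure until a node is returned.

> **Chain-Attempt**
> 1. Run the frame chain from $(R_*,F_*)$ for $C\log^3n$ steps. Reject unless it ends at scale $R_*$.
> 2. Let $u$ be the first node of the final frame. Query its neighbors to find the number $k(u)$ of $R_*$-frames with first node $u$.
> 3. With probability $\deg u/(\Gamma y_*k(u))$, run Excursion$(u,y_*)$. Otherwise reject.

A rarely used correction, described in Section 3.3, removes the remaining error.

**The fast sampler.** This sampler descends through the scales without going back up. Fix $\lambda\in((1-\theta)/\theta,1)$, a large constant $A$, and $R_\varepsilon=(C/\varepsilon)^C$.

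Put $R_0=R_{\rm top}$, and let $R_{i+1}$ be the least scale that is at least $R_i^\lambda$. Stop at the first index $I$ with $R_I\le R_\varepsilon^{1/\lambda}$. Then $R_I\ge R_\varepsilon$ and $\sum_i\log R_i=O(\log n)$.

Put $K_0=C_0C_1\Gamma$, and let $K'$ be given by Lemma 3.2(c) for $K=C_0K_0$. Define $y_i=K'R_i^{1-\theta}$ and $L_i=L(y_i)$. Nodes $u\in L_i$ and $v\in L_{i+1}$ are *linked* if they are adjacent and $\hat\rho(u,v)\le R_{i+1}$.

> **Shift$(F,u,R')$.** Repeat Jump$(F)$ until the result is an $R'$-frame $(a',b')$ with $\hat\rho(u,a')\le\Gamma R'$. Return it.

> **Candidates$(F)$**, for an $R$-frame $F$. Run Jump$(F)$ independently $k=\Theta_A(\log R)$ times, and keep the results that are $R$-frames. Return the nodes that are common neighbors of at least $c_1k$ kept results, where $c_1>0$ is a small constant.

> **Descent-Attempt$(F)$**, for an $R_0$-frame $F$
> 1. Compute Candidates$(F)$. Draw and query uniform members $v$ until one is accepted, accepting $v\in L_0$ with probability $\deg v/(\Gamma y_0)$. Call it $u_0$.
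> 2. For $i=0,\dots,I-1$:
>    - Lower $F$ one scale at a time, using Shift with the node $u_i$, until its scale is $R_{i+1}$.
>    - Compute Candidates$(F)\cap N(u_i)$. Draw and query uniform members until one is linked to $u_i$. Call it $u_{i+1}$.
> 3. Run Excursion$(u_I,y_I)$.

The stage that produces $u_i$ has a budget of $O_A(\log R_i)$ jumps and draws. The attempt is rejected if a budget runs out or a candidate set is empty. Attempts are repeated from the same top frame until one succeeds.

In the set-up, the crawler walks from the seed to $L(R_I^\theta)$ and finds an $R_I$-frame there. It then raises the frame one scale at a time, applying Shift with the first node of the current frame.

### 3.2 Structural Properties

The three lemmas of this section are proved in Appendix A.1.

A *basic count at scale $R$* is specified by:

- a node $x$, and a region that is a ball or a difference of two balls centered at $x$;
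- an interval of weights;
- a set $S$ of at most four nodes.

Radii and interval endpoints are integers at most $R^2$, or infinite. The count is the number of nodes outside $S\cup\{x\}$ that lie in the region, have weight in the interval, and are adjacent to all of $S$. Given the specified nodes, it is Poisson with some mean $\mu$. Degrees and codegrees are basic counts. We suppress the rounding of endpoints.

A region $U$ is *$R$-tame* if every basic count whose specified nodes lie in $U$ is within $\max\{\mu,R^\kappa\}^{2/3}$ of its mean. A node $u$ is *$R$-good* if some $R$-tame region contains all nodes within two hops of a node of $B(u,R^2)$.

**Lemma 3.1.** *If $A_0$ is large, then with high probability $X$ is $R$-tame for every scale $R\ge R_*$. For every constant $A$ and all scales $R\ge R(A)$, the expected number of nodes that are not $R$-good is at most $nR^{-A}$.*

For a node $x$, put
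$$Q_1(x)=B(x,R),\qquad Q_2(x)=B(x,2C_0^3R)\setminus B(x,C_0R).$$
Both regions have volume $\asymp R$. Points of $Q_1(x)$ and $Q_2(x)$ are at a distance in $(R,2C_0^4R]$. Let $\mathcal F_R(x)$ be the set of edges $(a,b)\in Q_1(x)\times Q_2(x)$ with both weights in $[C_1R^\theta,2C_1R^\theta]$.

**Lemma 3.2.** *Let $K$ be a constant, let $R\ge R(K)$ be a scale, and let $u$ be $R$-good. Call a node* near *if it lies in $B(u,KR)$, and* accessible *if it is within two hops of a near node. Below, $C_1$ does not depend on $K$, while the other constants may.*

*(a) If the degree or weight of an accessible node is at least $R^{2\kappa}$, the two are within a factor $C_1$. If $a,b$ are accessible with degrees in $[R^{1-\theta}/K,KR^\theta]$, and $t\in[R/K,KR]$, then*
$$\rho(a,b)\le t\ \Rightarrow\ \hat\rho(a,b)\le C_1t,\qquad\hat\rho(a,b)\le t\ \Rightarrow\ \rho(a,b)\le C_1t.$$

*(b) For near $x$, the set $\mathcal F_R(x)$ consists of $R$-frames and has size at least $cH_R^2$. Every near node of $L(R^\theta)$ is the first node of an $R$-frame. At most $CH_R^2$ frames of scale $R$ have a near first node.*

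*(c) There is a constant $K'$ such that, for near $x$, every near node of degree at least $K'R^{1-\theta}$ is a common neighbor of at least $cH_R^2$ members of $\mathcal F_R(x)$.*

*(d) Let $F$ be an $R$-frame and $F'$ an $R'$-frame, with $R'\in\{R/C_0,R,C_0R\}$. If both first nodes are near, then $\Pr[\mathrm{Jump}(F)=F']\ge c/H_R^2$.*

Let $\sigma\ge0$ be the first time at which a simple random walk $(W_t)$ is in $L(y)$, and let $T=\lceil y^{40}\rceil$.

**Lemma 3.3.** *For $C\le y\le\sqrt n$,*
$$\mathbb E\sum_v{\Pr}_v[\sigma\ge T]\le ne^{-cy},$$
*where the sum is over nodes in components of size at least $y^{10}$.*

### 3.3 Convergence to Uniformity

**Theorem 3.4.** *With high probability, a latent-space network has the following property. From every seed in the giant and for every $N$, the exact sampler outputs $N$ independent, exactly uniform nodes of the giant, using $N(\log n)^{O(1)}$ expected queries in total.*

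*Proof.* By Lemma 3.1, we may assume that every node is $R$-good for every $R\ge R_*$. By Lemma 3.3 and Markov's inequality, we may also assume that its sum is at most $n^{-5}$ for $y=y_*$. Tameness gives $\asymp n$ nodes in total, and $\asymp R$ nodes in each ball of radius $R$ around a node.

*Stationary measure.* Each half of Jump moves from $(a,b)$ to $(z,z')$ with probability $\operatorname{codeg}(a,b)^{-2}$, provided that $az,az',bz,bz'$ are all edges. This condition is symmetric in the two pairs. Hence Jump is reversible with respect to $\operatorname{codeg}^2$, and the frame chain is reversible with respect to the masses $m_R$.

Count the pairs consisting of a node $x$ and an $R$-frame whose first node lies in $B(x,R)$. By Lemma 3.2(b), each node is in $\asymp H_R^2$ pairs. Each frame is in $\asymp R$ pairs. So there are $\asymp nH_R^2/R$ frames of scale $R$, and every scale has total mass $\asymp n$.

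All acceptance probabilities are bounded below by a constant. By Lemma 3.2(d), two states at equal or consecutive scales, with first nodes at distance $O(R)$, are joined by a conductance of at least
$$cR/H_R^4.\tag{1}$$

*Spectral gap.* Let $\varphi$ be a function on states, and let $\mathcal E$ be the sum of conductance times squared difference over all pairs of states. Let $J=O(\log n)$ be the number of scales. Write $\varphi_R(x)$ for the average of $\varphi$ over $\mathcal F_R(x)$.

By Jensen's inequality, $(\varphi_R(x)-\varphi_{C_0R}(x))^2$ is at most $CH_R^{-4}$ times the sum of squared differences over $\mathcal F_R(x)\times\mathcal F_{C_0R}(x)$. Each pair of frames occurs for $O(R)$ nodes $x$. So (1) gives
$$\sum_{R<R_{\rm top}}\sum_x\big(\varphi_R(x)-\varphi_{C_0R}(x)\big)^2\le C\mathcal E.$$

Fix a node $x_0$ and put $\bar\varphi=\varphi_{R_{\rm top}}(x_0)$. At the top scale, (1) applies to every pair of frames, so $(\varphi_{R_{\rm top}}(x)-\bar\varphi)^2\le C\mathcal E/n$ for every $x$. Telescoping and applying Cauchy–Schwarz, we obtain for every scale
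$$\sum_x(\varphi_R(x)-\bar\varphi)^2\le CJ\mathcal E.\tag{2}$$

For an arbitrary $R$-frame $F=(a,b)$, averaging over the nodes of $B(a,R)$ gives
$$m_R\big(\varphi(R,F)-\bar\varphi\big)^2\le\frac C{H_R^2}\sum_{x\in B(a,R)}\Big[\big(\varphi(R,F)-\varphi_R(x)\big)^2+\big(\varphi_R(x)-\bar\varphi\big)^2\Big].$$
Sum this over $F$. By Jensen's inequality and (1), the first terms contribute at most $C\mathcal E$. Each $x$ occurs for $O(H_R^2)$ frames, so by (2) the second terms contribute at most $CJ\mathcal E$. Summing over scales shows that the spectral gap is $\Omega(1/J^2)$.

For a lazy reversible chain, $|P^t(s,s')/\pi(s')-1|\le e^{-t\cdot\mathrm{gap}}/\pi_{\min}$ [14]. Here $\pi_{\min}\ge n^{-O(1)}$. After $C\log^3n$ steps, every state therefore has its stationary probability up to a factor $1\pm n^{-5}$.

*The giant.* The chain is irreducible, so all frames lie in one component. By Lemma 3.2(b), this component contains $L(y_*)$, which has at least $cny_*^{-\beta}$ nodes. Every component of size at least $y_*^{10}$ meets $L(y_*)$. So this component is the giant $\mathcal G$, and
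$$|\mathcal G|\ge n/(\log n)^{O(1)}.\tag{3}$$

*From frames to nodes.* Step 1 of Chain-Attempt succeeds with probability $\Omega(1/\log n)$. Since $1\le k(u)\le\deg u$, Step 3 proceeds with probability at least $1/(\Gamma y_*)$. It starts the excursion at $u\in L(y_*)$ with probability proportional to $(1\pm n^{-5})\deg u$.

Reversing the walk shows that, for any $y$ and any function $g$ on $L(y)$,
$$\sum_{u\in L(y)}g(u)\deg u\cdot\Pr[\mathrm{Excursion}(u,y)=v]=\frac1T\,\mathbb E_v\big[g(W_\sigma);\ \sigma<T\big].\tag{4}$$
Hence the output law $\mu$ satisfies $\mu(v)=(1\pm O(n^{-5}))/|\mathcal G|$ for every $v\in\mathcal G$. Since $|\mathcal G|\ge|L(y_*)|$, an excursion succeeds with probability $\Omega(1/(Ty_*))$. The set-up and each sample thus cost $(\log n)^{O(1)}$ expected queries.

*Exactness.* With probability $1-n^{-2}$, output a sample from $\mu$. Otherwise crawl the whole giant, compute $\mu$, and sample from
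$$n^2\big(|\mathcal G|^{-1}-(1-n^{-2})\mu\big).$$
This is a probability distribution, and the mixture is exactly uniform. The additional expected cost is $O(1/n)$. Given $F_*$, the samples are independent and uniform, so they are also independent unconditionally. ∎

### 3.4 Query Complexity on Balanced Networks

**Theorem 3.5.** *Let the network be balanced, let $0<\varepsilon<1/2$ and $n\ge n_0(\varepsilon)$, and let the seed be uniform in the giant. With probability at least $1-\varepsilon$ over the network, the seed and the set-up, the following hold for the fast sampler.*

- *The set-up uses at most $\varepsilon^{-O(1)}\log n$ queries.*
- *The samples are independent, with a common law within total variation distance $\varepsilon$ of uniform on the giant.*
- *Each sample uses at most $\varepsilon^{-O(1)}\log n$ expected queries.*

*Proof.* Exponents written as $O(1)$ do not depend on $A$. We choose $A$ large first, and then $R_\varepsilon$.

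Let $D_R$ be the set of nodes that fail to be $R'$-good for some scale $R'\ge R$. We assume the events used in Theorem 3.4. We also assume that $|D_R|\le nR^{-A}$ for all scales $R\ge R_I$, and that the sum in Lemma 3.3 is at most $ne^{-cy}$ for $y\in\{y_I,R_I^\theta\}$. By Lemmas 3.1 and 3.3 and Markov's inequality, these assumptions fail with probability $O(1/R_\varepsilon)+o(1)$.

**Step 1: counting links.** Fix $i$ and write $R=R_{i+1}$. The choice of $\lambda$ gives
$$y_i\le R^{\theta-c},\qquad y_iy_{i+1}\le R^{1-c},\qquad y_{i+1}y_i^{-\gamma}\ge R^{4\kappa}.\tag{5}$$

Put $\bar w=\int wf(w)\,dw$. A node of weight $w$ has expected degree $(1\pm C(w/n)^c)\nu\bar ww$. This follows by applying balance to neighbors of weight at most $\sqrt{n/w}$, and (8) below to the others. Define
$$q_j=\frac1{\bar w}\int_{\{y_j\le\nu\bar ww\le\Gamma y_j\}}wf(w)\,dw\asymp y_j^{-\gamma}.$$

Suppose $u\notin D_R$ belongs to one of $L_i,L_{i+1}$, and let $L_j$ be the other layer. We claim that
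$$\#\{v\in L_j\text{ linked to }u\}=(1\pm R^{-c})\,q_j\deg u.\tag{6}$$

By tameness, $u$ and its neighbors of the relevant degrees or weights satisfy $\deg v=(1\pm R^{-c})\nu\bar ww_v$. Every linked node is therefore a neighbor whose weight lies in the interval defining $q_j$, enlarged by factors $1\pm R^{-c}$. Conversely, by Lemma 3.2(a), a neighbor is linked if it lies within distance $R/C_1$ and its weight lies in the correspondingly shrunken interval.

Both bounds are basic counts. Changing the interval changes their means by a relative $O(R^{-c})$. By (5) and (8), so does the restriction on distance. By balance, both means are $(1\pm O(R^{-c}))q_j\deg u$. They are $\Omega(R^{4\kappa})$ by (5), so tameness proves (6).

**Step 2: one stage.** Suppose that $u_i\notin D_R$ and that the first node of the current $R_i$-frame is within $K_0R_i$ of $u_i$. For $i=0$ the second condition is automatic, because $C_0n\le K_0R_0$.

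A Shift to scale $R'$ accepts every member of $\mathcal F_{R'}(u_i)$. By Lemma 3.2(b,d), each of its jumps succeeds with constant probability. By Lemma 3.2(a), the first node of its output is within $C_1\Gamma R'$ of $u_i$. So the $O(\log R)$ shifts finish within budget, except with probability $R^{-A}$.

Every $v\in L_{i+1}$ linked to $u_i$ lies within $C_1R$ of $u_i$. By Lemma 3.2(c,d), each jump in Candidates returns a frame with common neighbor $v$ with probability at least $2c_1$, if $c_1$ is small enough. There are at most $R$ such nodes $v$. By the Chernoff bound, all of them are candidates, except with probability $R^{-A}$.

By Lemma 3.2(a), the two nodes of a kept frame are at distance $\Omega(R)$. One of them is therefore at distance $\Omega(R)$ from $u_i$. By (9) and tameness, that node has $O(y_iR^{-(1-\theta)\gamma})=O(q_{i+1}\deg u_i)$ common neighbors with $u_i$. Each candidate is counted by at least $c_1k$ of at most $k$ frames. Hence $N(u_i)$ contains $O(q_{i+1}\deg u_i)$ candidates, and by (6) each draw succeeds with constant probability.

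It follows that $u_{i+1}$ is uniform among the nodes of $L_{i+1}$ linked to $u_i$, up to an error $O(R^{-A})$. It lies within $K_0R$ of the first node of the current frame, as the next stage requires.

The same argument applies to $u_0$. At the top scale all nodes are near, every frame has codegree $O(M_{R_0})$, and $|L_0|\asymp M_{R_0}$. So $u_0$ is degree-proportional on $L_0$, up to an error $O(R_0^{-A})$.

**Step 3: the law of $u_I$.** Put
$$Z_i=\frac{q_i}{q_0}\sum_{v\in L_0}\deg v\asymp ny_i^{-\gamma},\qquad\pi_i(v)=\frac{\deg v}{Z_i}\le\frac{CR_i}n\quad(v\in L_i).$$
Call a run *spoiled* once some $u_j$ with $j<I$ lies in $D_{R_{j+1}}$. Let $\mu_i$ be the law of $u_i$, restricted to runs that were not rejected or spoiled earlier. We show by induction that
$$\mu_i=g_i\pi_i+e_i,\qquad|\ln g_i|\le C\sum_{j\le i}R_j^{-c},\qquad\|e_i\|_1\le\sum_{j\le i}R_j^{O(1)-A}.\tag{7}$$
The case $i=0$ was shown in Step 2.

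Write $R=R_{i+1}$. For $u\in L_i\setminus D_R$, let $P(u,\cdot)$ be uniform on the nodes of $L_{i+1}$ linked to $u$. For other $u$, let it be zero. Step 2 gives $\|\mu_{i+1}-\mu_iP\|_1=O(R^{-A})$, and clearly $\|e_iP\|_1\le\|e_i\|_1$.

Suppose $v\in L_{i+1}\setminus D_R$ has no neighbor in $L_i\cap D_R$. Applying (6) at $v$ and at the nodes linked to it gives
$$(g_i\pi_iP)(v)=\sum_{u\in L_i\text{ linked to }v}\frac{(1\pm CR^{-c})\,g_i(u)}{Z_iq_{i+1}}=(1\pm CR^{-c})\,\bar g\,\pi_{i+1}(v),$$
where $\bar g$ is an average of values of $g_i$. This defines $g_{i+1}(v)$.

There are at most $(1+\Gamma y_i)|D_R|$ other nodes in $L_{i+1}$. Each has mass at most $R^{O(1)}/n$ under both $g_i\pi_iP$ and $\pi_{i+1}$. Set $g_{i+1}=1$ on these nodes and move the difference into $e_{i+1}$. This proves (7).

By (7), spoiled runs have total probability $\sum_i\mu_i(D_{R_{i+1}})\le R_I^{O(1)-A}$. So the actual law of $u_I$ is $g\pi_I+e$, where $g=1\pm CR_I^{-c}$ and $\|e\|_1\le R_I^{O(1)-A}$.

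This law has total mass at least $1/2$ and is supported in $\mathcal G$. We may restrict both of its terms to $\mathcal G$. We obtain $\pi_I(\mathcal G)\ge1/4$, and hence
$$|\mathcal G|\ge\frac{Z_I}{4\Gamma y_I}\ge\frac{cn}{R_I}.$$

**Step 4: the output.** Let $T=\lceil y_I^{40}\rceil$. By (4), an attempt gives each $v\in\mathcal G$ the mass
$$\frac1{TZ_I}\,\mathbb E_v\big[g(W_\sigma);\ \sigma<T\big],$$
up to a total error $\|e\|_1$. Compare this with the measure that gives $1/(TZ_I)$ to every node of $\mathcal G$, whose total mass is at least $1/(4\Gamma Ty_I)$. The relative $\ell_1$ error is at most
$$CR_I^{-c}+\frac{ne^{-cy_I}}{|\mathcal G|}+4\Gamma Ty_I\|e\|_1.$$
This is below $\varepsilon/2$ when $A$ and $R_\varepsilon$ are large. The expected number of attempts is $O(Ty_I)=\varepsilon^{-O(1)}$, and each uses $O(\log n)+T$ queries. Given the network and the top frame, attempts are independent and identically distributed.

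**Step 5: the set-up.** Put $y=R_I^\theta$ and $T=\lceil y^{40}\rceil$. The initial walk fails to reach $L(y)$ before time $T$ with probability at most $ne^{-cy}/|\mathcal G|$. Since the degree measure is stationary, it reaches $L(y)\cap D_{R_I}$ before that time with probability at most $T\Gamma y|D_{R_I}|/|\mathcal G|$. Both bounds are below $\varepsilon/10$.

Otherwise the walk stops at a node $u$ that is good at all scales from $R_I$ upwards. By Lemma 3.2(b), $u$ is the first node of an $R_I$-frame.

Suppose the current $R$-frame has its first node $a$ within $K_0R$ of $u$. By Lemma 3.2, each jump of the next Shift succeeds with constant probability. The new first node is within $C_1\Gamma C_0R=K_0R$ of $a$, and so within $K_0\cdot C_0R$ of $u$. The condition is thus preserved, and the crawler reaches the top after $O(\log n)$ jumps with high probability. ∎

## 4 Conclusions and open questions

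In latent-space networks, geometry confines a random walk for polynomially many steps. It also creates the common neighbors that let a crawler sample with polylogarithmically many queries, without learning an embedding or a large core.

The results have limitations. They concern random networks with degree exponent in $(2,3)$, and the crawler needs the model's constants. We count queries, and the lists returned by hubs can be polynomially long. Our constants are large, and we have not run experiments.

Theorem 2.2 concerns the first sample and one smooth connection rule. It remains open whether every further sample also costs $\Omega(\log n)$ queries when $N$ is a small power of $n$. It is also open whether exact samples can be obtained with $O(\log n)$ expected queries.

## A Appendices

### A.1 Missing proofs from Section 3

**Degrees and long edges.** Put $\eta=\min\{\alpha-1,\gamma\}/2$. Summing over dyadic shells around $x$ gives, for weights $w,w'$ and $\ell\ge1$,
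$$\int_Xp\,dx'\le Cww',\qquad\int_{\rho(x,x')>\ell}p\,dx'\le C(ww')^{1+\eta}\ell^{-\eta}.\tag{8}$$

The expected degree of a node of weight $w$ is therefore $O(w)$. It is also $\Omega(w)$, by counting neighbors in $B(x,w)$ with weight in $[C_0,2C_0]$. We take $C_1$ large enough that it lies in $[2w/C_1,C_1w/2]$.

Since $1+\eta<\beta$, we have $\int w^{1+\eta}f(w)\,dw=O(1)$. This has two consequences:

- $\mathbb E\sum_v(\deg v)^{1+\eta}=O(n)$.
- The expected number of edges longer than $\ell$ with an endpoint in a given region of volume $V$ is $O(V\ell^{-\eta})$.

**Codegrees.** Let $w_a\ge w_b$, with $w_a$ at least a large constant, and write $\rho=\rho(a,b)$. Then
$$\mathbb E\operatorname{codeg}(a,b)\asymp w_b\,t^{-\gamma},\qquad t=\max\{1,\rho/w_a\}.\tag{9}$$

For the lower bound, consider nodes in $B(b,w_bt)$ with weight in $[C_0^2t,2C_0^2t]$. Their expected number is $\Omega(w_bt^{1-\beta})$. They lie within $C_0w_at$ of $a$, so each is adjacent to both $a$ and $b$ with probability at least $C_0^{-2}$.

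For the upper bound, the case $t=1$ follows from (8). Let $t>1$, and consider a node $z$ of weight $w$. Positions with $\rho(z,a)\ge\rho/C_0$ contribute at most $Cww_b\min\{1,w/t\}$. At all other positions $\rho(z,b)\ge\rho/C_0$, so they contribute at most
$$C\min\{ww_a,\rho\}\cdot\frac{ww_b}\rho=Cww_b\min\{1,w/t\}.$$
Integrating against $w^{-\beta-1}dw$ gives $O(w_bt^{-\gamma})$, because $0<\gamma<1$.

**Proof of Lemma 3.1.** By Bernstein's inequality, a basic count violates its bound with probability at most $2e^{-R^{\kappa/3}/4}$. It involves at most five specified nodes and $R^{O(1)}$ choices of endpoints. By the Mecke formula, a region of volume $V$ fails to be tame with probability at most
$$C(1+V)^5R^{O(1)}e^{-R^{\kappa/3}/4}.$$
The same bound holds after a fixed node is added to the process. Taking $V=n$ proves the first assertion.

For the second, add a node $u$ and average over its weight. Choose $\ell_1\ge R^2$ with $R^2\ell_1^{-\eta}\le R^{-A-1}$. Then choose $\ell_2\ge\ell_1$ with $\ell_1\ell_2^{-\eta}\le R^{-A-1}$. Both can be fixed powers of $R$.

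Except with probability $O(R^{-A-1})$, no edge longer than $\ell_1$ touches $B(u,R^2)$, and no edge longer than $\ell_2$ touches $B(u,C_0\ell_1)$. In that case all nodes within two hops of $B(u,R^2)$ lie in $B(u,C_0^2\ell_2)$. This ball is tame except with probability $e^{-R^c}$. Integrating over $u$ completes the proof. ∎

**Proof of Lemma 3.2.** All nodes used to specify counts below lie in the tame region associated with $u$.

(a) The first assertion follows from tameness and the bounds on expected degrees. The implications are trivial if $a=b$. Otherwise let $w_a\ge w_b$ and put $m=w_b(w_a/t)^\gamma$. Then $w_a\le t$ and $m\ge c(K)H_R\gg R^\kappa$.

If $\rho(a,b)\le t$, then (9) and tameness give $\operatorname{codeg}(a,b)\ge cm$, so $\hat\rho(a,b)\le Ct$. If $\rho(a,b)>C_1t$, they give $\operatorname{codeg}(a,b)\le CC_1^{-\gamma}m$, so $\hat\rho(a,b)\ge cC_1t$. The constants $c,C$ in these two estimates come only from (9) and the comparison of expected degree with weight. They depend on neither $K$ nor $C_1$, so a large $C_1$ gives both implications.

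In the remaining parts we apply (a) with a larger constant in place of $K$ when needed.

(b) Every member of $\mathcal F_R(x)$ is a frame, by (a) and the choice of $\Gamma$. The region $Q_1(x)$ contains $\Omega(H_R)$ nodes $a$ of the prescribed weight. Since $R^{2\theta}\gg R$, each is adjacent with constant probability to every node of the prescribed weight in $Q_2(x)$. By tameness, each has $\Omega(H_R)$ such neighbors.

The same count, in $Q_2(a)$, gives a frame starting at any near $a\in L(R^\theta)$. Finally, by (a), both nodes of a frame with a near first node lie within $O(R)$ of $u$ and have weight $\Omega(R^\theta)$. There are $O(H_R)$ such nodes.

(c) Let $v$ be the given node. It is within $O(R)$ of $Q_1(x)\cup Q_2(x)$ and has weight at least $K'R^{1-\theta}/C_1$. For large $K'$, it is adjacent with probability at least $1/C_0$ to each node there of the prescribed weight. Repeat the two counts in (b) with $v$ added to $S$.

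(d) The at most four nodes of $F$ and $F'$ lie within $O(R)$ of $u$ and have weight $\Omega(R^\theta)$. Take a large constant $K''$. Any node of $Q_1(u)\cup Q_2(u)$ with weight in $[K''R^{1-\theta},2K''R^{1-\theta}]$ is adjacent to all of them with probability at least $C_0^{-4}$. By tameness, each of the two regions contains $\Omega(M_R)$ such common neighbors.

Since $\operatorname{codeg}(F)=O(M_R)$, with constant probability the first half of Jump picks such nodes $z\in Q_1(u)$ and $z'\in Q_2(u)$. They are more than $R$ apart, so (9) and tameness give
$$\operatorname{codeg}(z,z')=O(R^{1-\theta-\theta\gamma})=O(H_R).$$
Both nodes of $F'$ are common neighbors of $z$ and $z'$. So the second half of Jump picks $F'$ with probability $\Omega(H_R^{-2})$. ∎

**Proof of Lemma 3.3.** Call a node *planted* if its weight lies in $[C_1y,2C_1y]$, and let $G^-$ be the network without the planted nodes. Call a node $x$ *atypical* if one of the following holds:

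1. $B(x,C_0)$ contains more than $y$ nodes.
2. $x$ is planted but does not belong to $L(y)$.
3. The fraction of neighbors of $x$ that are planted is positive but less than $y^{-5}$.

Given the position and weight of $x$, each event has probability at most $e^{-cy}$. For the first two this is a Poisson tail bound. For the third, if $w_x\le y^3$, then $\deg x\le y^4$ except with that probability. If $w_x>y^3$, the expected number of planted neighbors in $B(x,w_x)$ is at least $cw_xy^{-2}\ge cy$, while the expected degree is $O(w_x)$. Poisson tail bounds again apply.

By Hölder's inequality, the expected total degree of atypical nodes is at most $ne^{-cy}$. The degree measure is stationary, so
$$\mathbb E\sum_v{\Pr}_v[\text{the walk meets an atypical node before time }T]\le Tne^{-cy}.$$

It remains to consider paths that avoid both $L(y)$ and the atypical nodes. Such a path lies in $G^-$. Let $Z$ be the number of its steps that start at a node with a planted neighbor. Its probability is at most $(1-y^{-5})^Z$ times its probability under the simple random walk on $G^-$. Paths with $Z\ge y^6$ therefore contribute at most $e^{-y}$ for each $v$. Put $M=\lceil y^{10}\rceil$. We bound the contribution of the other paths in two cases.

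*The component of $v$ in $G^-$ has fewer than $M$ nodes.* It contains a node with a planted neighbor, because the component of $v$ in the full network is larger. If $v$ is isolated in $G^-$, there is no path to consider. Otherwise the walk on $G^-$ visits that node in each block of $CM^3$ steps with conditional probability at least $1/2$. There are $\Omega(y^{10})$ blocks, so $Z\ge y^6$ except with probability $e^{-y}$.

*The component has at least $M$ nodes.* By [1], applied to the same blocks, the walk on $G^-$ visits $M$ distinct nodes before its last step, except with probability $e^{-y}$. Condition on $G^-$ and on such a path. We may assume that $B(x,C_0)$ contains at most $y$ nodes of $G^-$ for each $x$ on the path, since otherwise the path meets an atypical node.

Choose greedily $M/y$ nodes of the path at pairwise distance greater than $C_0$. Their unit balls are disjoint. The planted nodes are independent of $G^-$, so each chosen node independently has a planted neighbor in its unit ball with probability at least $cy^{-2}$. The expected number of successes is at least $cy^7$. Hence $Z\ge y^6$ except with probability $e^{-y}$.

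Summing over $v$ and absorbing $T$ into the exponential proves the lemma. ∎

### A.2 Missing proofs from Section 2

**Proof of Theorem 2.1.** The expected number of edges longer than $\sqrt n$ is $O(n^{1-\eta/2})$. Put $t=n^c$. By stationarity of the degree measure, the sum over all starting nodes of the probability of crossing such an edge within $t$ steps is at most $2t$ times their number. By (3), if $c$ is small, the walk from a uniform seed crosses none with high probability.

Repeatedly halving a path of at most $t$ shorter edges shows that its endpoints are at distance at most $C_0^{\lceil\log_2t\rceil}\sqrt n$. For small $c$ this is at most $n^{3/4}$.

With high probability, every ball of that radius around a node contains $O(n^{3/4})$ nodes. By Hölder's inequality, their total degree is $n^{1-\Omega(1)}$. Both quantities are $o(|\mathcal G|)$ by (3). Finally, by [1] and Markov's inequality, the walk visits $t^{1/4}$ distinct nodes within $t$ steps with high probability. ∎

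**Proof of Theorem 2.2.** Treat the output as one more query. Add a seed at the origin, with weight density proportional to $f$. We show that the crawler queries a node outside $B(0,\sqrt n)$ with probability $n^{-\Omega(1)}$. The Mecke formula and (3) then give the theorem for a uniform seed in the giant.

For a node $z=(x,w)$, put $r(z)=\|x\|^d$ and $s(z)=\max\{r(z),n^{1/4}\}$. With probability $1-O(n^{-\gamma/4})$, every node satisfies $w\le s(z)$. We stop the crawler if it queries a node that violates this inequality.

Put $a=\min\{1/d,\eta/4\}$. After the queries $z_1,\dots,z_k$, let
$$\Phi_k=\sum_{i\le k}s(z_i)^a,\qquad S=\Phi_k^{1/a}.$$
If the crawler has not been stopped, then
$$\sum_i\|x_i\|\le S^{1/d},\qquad\sum_iw_i^\alpha\le S^\alpha.\tag{10}$$

Condition on the transcript, including the positions and weights of the queried nodes. Its likelihood factors over the unqueried nodes. Hence the next new node queried has conditional density proportional to $w^{-\beta-1}\ell(x,w)$, where
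$$\ell(x,w)=\prod_{i\in P}\frac1{1+t_i^\alpha}\prod_{i\notin P}\frac{t_i^\alpha}{1+t_i^\alpha},\qquad t_i=\frac{\|x-x_i\|^d}{ww_i}.$$
Here $P$ indexes the queried nodes adjacent to it. The set $P$ is nonempty, because the crawler has seen the node.

Let $K$ be large and put $h=K^{1/4}$. We split the event $r\ge KS$ into two regions. For each, we give an injective map that increases conditional mass by a power of $h$. Since the image has mass at most one, this bounds the mass of the region. Positions are represented in the cube centered at the origin.

*The region $r\ge KS$, $w\ge h$.* Map $(x,w)$ to $(x',w')=(x/h^{1/d},w/h)$. This multiplies the measure $w^{-\beta-1}dx\,dw$ by $h^\gamma$. By the triangle inequality, it changes $\ln t_i$ by $O(\|x_i\|/\|x'\|)$.

The logarithm of each factor of $\ell$ is $\alpha$-Lipschitz in $\ln t_i$. By (10), $\ell$ therefore changes by at most a constant factor. So this region has probability $O(h^{-\gamma})$.

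*The region $r\ge KS$, $w<h$.* Map $(x,w)$ to $(x/h^{1/d},w)$. This divides the measure by $h$. The new values satisfy
$$t_i'\ge2^{-d}K^{1/2}S/w_i\ge1,\qquad t_i/t_i'\ge h/3^d.$$
By (10), the new factors with $i\notin P$ have product at least $1/2$. Each factor with $i\in P$ grows by a factor of at least $ch^\alpha\ge1$, and there is at least one such factor. So this region has probability $O(h^{1-\alpha})$.

Together these bounds give
$$\Pr[s(z_{k+1})\ge KS\mid\text{transcript}]\le CK^{-\eta/2}.$$
Since $a\le\eta/4$, it follows that $\mathbb E[\Phi_{k+1}\mid\text{transcript}]\le C\Phi_k$. Also $\Phi_1=n^{a/4}$.

A query outside $B(0,\sqrt n)$ would make $\Phi_k\ge n^{a/2}$. By Markov's inequality, this has probability at most $C^kn^{-a/4}$. For $k\le c\log n+1$ and small $c$, this is $n^{-\Omega(1)}$. ∎

### A.3 Hyperbolic random graphs are balanced

In this model a Poisson number of nodes, with mean $n$, is placed in a hyperbolic disk of radius $D=2\ln n+O(1)$. Angles are uniform, and radii have density proportional to $\sinh(\beta r/2)$. Nodes at hyperbolic distance $\delta$ are joined with probability $\phi(e^{(\delta-D)/2})$. Here $\phi(z)=1/(1+z^\alpha)$ at temperature $1/\alpha$, and $\phi(z)=\mathbf 1[z\le1]$ at temperature zero.

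Let $X$ be a circle of length $n$, let $\rho$ be arc length, and put $w=e^{(D-r)/2}$. The weight intensity is $\asymp w^{-\beta-1}$ on $[1,n/C_0]$. The hyperbolic law of cosines reads
$$\cosh\delta=\cosh(r-r')+2\sin^2(\pi\rho/n)\sinh r\sinh r'.$$
With $\zeta=\max\{w,w'\}/n\le1/C_0$, it gives
$$e^{\delta-D}=\frac{e^D\sin^2(\pi\rho/n)}{(ww')^2}\big(1-O(\zeta^4)\big)+O(\zeta^2).$$
For large $C_0$, this implies both conditions on $p$.

To check balance, put $\xi=ww'/n\ge\zeta$ and $b=\pi e^{D/2}/n\asymp1$. By (8), we may assume that $\xi$ is small. When $\xi^{1/2}\le\rho/(ww')\le\xi^{-1/2}$, the last display gives
$$e^{(\delta-D)/2}=(1+O(\xi))\,\frac{b\rho}{ww'}.$$
All other distances contribute $O(\xi^c)ww'$ to $\int p\,dx'$, by (8). Since $\phi$ is monotone, the balance condition follows with $\nu=(2/b)\int_0^\infty\phi(z)\,dz$. ∎
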